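# Unsplittable Flow on Trees with Few Leaves: An Approximation Scheme with a Nearly Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a $(1-\varepsilon)$-approximation for the Unsplittable Flow Problem (UFP) on trees with $k$ leaves that runs in time $n^{O(k/\varepsilon^2)}\cdot|I|^{O_\varepsilon(1)}$, where $n$ is the number of demands and $|I|$ is the input length. Capacities, resource requirements and profits may be arbitrarily large. This is a PTAS for every fixed $k$ and a quasi-PTAS for polylogarithmic $k$. It improves on the scheme of Arackaparambil, Chakrabarti and Huang, which takes quasi-polynomial time even for fixed $k$ and needs quasi-polynomially bounded capacities and requirements. The algorithm is a deterministic reduction to the PTAS of Grandoni, Mömke and Wiese for line graphs.

Under the Exponential Time Hypothesis (ETH), the dependence on $k$ is nearly optimal: for some fixed $\varepsilon$, the exponent cannot be lowered to $O(k^{1-\gamma})$ for any $\gamma>0$, and no PTAS exists once the number of leaves is allowed to grow.

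## 1 Introduction

An instance $I$ of the Unsplittable Flow Problem (UFP) on a tree consists of a tree $G=(V,E)$ with edge capacities $c_e$ and a set $D$ of $n\ge2$ demands. Demand $i$ has two distinct endpoints, joined in $G$ by a path $P_i$, a resource requirement $\rho_i$, and a profit $w_i$. All numbers are positive integers written in binary. A set $S\subseteq D$ is *feasible* if, for every edge $e$, the requirements of the members of $S$ that use $e$ sum to at most $c_e$. We seek a feasible set of maximum profit $w(S)$, and write OPT for this maximum.

The problem models the reservation of bandwidth in a tree network. It is Knapsack on a single edge, and it is APX-hard on general trees. Table 1 lists the results closest to ours. The *no-bottleneck assumption* says that $\max_i\rho_i\le\min_e c_e$.

| Graph class | Approximation | Hardness |
|---|---|---|
| Trees | $O(\log^2 n)$ [CEK09]; $O(1)$ with no-bottleneck [CMS07] | APX-hard [GVY97], even with $n^{\gamma}$ leaves for fixed $\gamma>0$ [ACH09] |
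| Trees with $\mathrm{polylog}(n)$ leaves | Quasi-PTAS if $c_e,\rho_i\le 2^{\mathrm{polylog}(n)}$ [ACH09] | As for lines |
| Lines | Quasi-PTAS [BCES06, BGK+15]; PTAS [GMW22] | No efficient PTAS unless FPT = W[1] [Wie17] |

*Table 1: Earlier work on UFP on lines and trees.*

Arackaparambil, Chakrabarti and Huang [ACH09] proposed the number $k$ of leaves as a measure of how difficult a tree is. The exponent in their running time is quadratic in $k$, and it also grows with $\log n$ and with the bit length of the numbers. For lines, Batra et al. [BGK+15] later removed the bound on the numbers, and Grandoni, Mömke and Wiese [GMW22] reached polynomial time. To our knowledge, neither improvement was known even for trees with three leaves. We obtain both for every fixed $k$, and we nearly determine the dependence on $k$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an algorithm that, given a UFP instance on a tree with $k$ leaves, finds a feasible set of profit at least $(1-\varepsilon)\mathrm{OPT}$ in time $n^{O(k/\varepsilon^2)}\cdot|I|^{O_\varepsilon(1)}$. The exponent of $|I|$ depends only on $\varepsilon$.*

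A *spider* is a tree with at most one vertex of degree greater than two.

**Theorem 2.** *Assume ETH. There is a constant $\varepsilon_0>0$ such that, for every computable function $\Phi$ and every $\gamma\in(0,1)$, no algorithm finds a $(1-\varepsilon_0)$-approximation for UFP on trees with $k$ leaves in time $\Phi(k)\,n^{O(k^{1-\gamma})}$. This holds even for spiders with $O(n)$ edges, unit profits, and capacities and requirements $O(n)$, under the no-bottleneck assumption.*

**Corollary 3.** *Assume ETH. Let $k(n)\ge2$ be nondecreasing and computable, and consider UFP on trees with at most $k(n)$ leaves.*

1. *There is a PTAS if and only if $k(n)$ is bounded.*
2. *There is a quasi-PTAS if $k(n)=(\log n)^{O(1)}$, and there is none if $k(n)=(\log n)^{\omega(1)}$.*

The algorithmic statements need neither ETH nor the no-bottleneck assumption. The hard instances in Theorem 2 have optimal solutions of size $O(k)$. So, under ETH, trees also have no fixed-parameter approximation scheme with respect to solution size. Lines do have one [Wie17], and trees have a fixed-parameter constant-factor approximation for unit profits [MW21].

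**Our Techniques:** As in [ACH09], we split the tree into segments and leave the demands that stay inside a piece of a segment to an algorithm for lines. For the other demands we guess a step function that bounds their load and fill it by linear programming, following Bansal et al. [BCES06]. The algorithm of [ACH09] guesses all its step functions together, one for each pair of segments and each class of profit density. Ours holds only $O(k/\varepsilon^2)$ steps at any time.

To achieve this we use *slack*, the capacity left unused by a near-optimal solution. Grandoni, Mömke, Wiese and Zhou [GMWZ17] introduced the idea of creating slack on a line and organizing a dynamic program around its magnitude. We prove a slack lemma for trees whose constants do not depend on $k$, and then sweep the tree in order of increasing slack. After stage $j$, one subpath of each segment is finished, and every unfinished edge has slack at least $2^j$. The demands that link the finished and unfinished parts all pass through $O(k)$ edges of slack below $2^j$. Apart from $O(k/\varepsilon^2)$ large ones, their total requirement is $O(k2^j/\varepsilon)$. This bounds the variation of their load *summed over all segments*, which is why the exponent is linear in $k$. We round that load afresh at every stage. The errors form a geometric series, so the number of stages does not enter the exponent.

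For the lower bound, we show that one leg of a spider can enforce a linear equation on the requirements of the demands that enter it. This gives a gap-preserving reduction from constraint satisfaction with a constant number of leaves per constraint. We then apply a theorem of Guruswami et al. [GLR+25].

## 2 Preliminaries

We identify paths with their edge sets, and say that demand $i$ *meets* $Z\subseteq E$ if $P_i\cap Z\ne\emptyset$. For $U\subseteq D$ let $U(e)=\{i\in U: e\in P_i\}$. For a vector $x$ indexed by demands, let $x(U)=\sum_{i\in U}x_i$. A *profile* is a vector indexed by $E$, and the profile of $U$ is given by $\mathrm{prof}(U)_e=\rho(U(e))$. Inequalities between profiles are coordinatewise. A scalar added to a profile is added to every coordinate.

We restrict $G$ to the smallest subtree containing all endpoints of demands. We then suppress every vertex of degree two that is not an endpoint, keeping the smaller of its two capacities. The number of leaves does not increase. At most $2n$ vertices of degree at most two remain, and there are fewer vertices of higher degree than leaves. Hence $|E|\le4n$. The same count, applied to any $U\subseteq D$, shows that

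$$\text{there are at most } 4|U| \text{ distinct nonempty sets } U(e),\ e\in E. \tag{1}$$

A *segment* is a maximal path whose internal vertices have degree two in $G$. The segments partition $E$, and their number is $r\le 2k-3$ [ACH09, Lemma 3].

Set
$$q=\lceil4/\varepsilon\rceil,\qquad \delta=1/q,\qquad \tau=642\,rq^2,\qquad u_j=2^j/32,$$
and let $J$ be the least integer with $2^J>\max_e c_e$. Demand $i$ is *$j$-small* if $\rho_i\le\delta u_j$, and *$j$-large* otherwise.

We use the main theorem of [GMW22]: for every fixed $\delta>0$, UFP on a line has a polynomial-time algorithm that returns a feasible set with at least $1-\delta$ times the optimal profit. We call this algorithm LINE. We may give it edges of capacity zero, since these can be removed together with the demands that use them.

**Definition 1 (Window).** A *window* is a set $Z\subseteq E$ whose intersection with each segment is empty or a subpath. Its *boundary* $\partial Z$ consists of the first and last edges of these subpaths.

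There are $n^{O(r)}$ windows, and $|\partial Z|\le2r$. Since internal vertices of segments have degree two, a demand that meets $Z$ either lies within one of these subpaths or uses an edge of $\partial Z$.

**Definition 2 (Local and crossing demands).** Let $Z\subseteq Z'$ be windows. A *gap* of $(Z,Z')$ is a maximal subpath of a segment contained in $Z'\setminus Z$. A demand is *new* for $(Z,Z')$ if it meets $Z'$ but not $Z$. A new demand is *local* if it lies within a gap, and *crossing* otherwise.

There are at most $2r$ gaps, and they are edge-disjoint. A new demand that lies within one subpath of $Z'$ is local. Therefore every crossing demand uses an edge of $\partial Z'$.

**Definition 3 (Simple profile).** A profile is *$j$-simple* if it has the form
$$\mathrm{prof}(L)+u_j\sum_{Q\in\mathcal Q}h_Q\mathbf 1_Q,$$
where $L$ is a set of at most $\tau$ demands, $\mathcal Q$ is a set of at most $\tau$ subpaths of segments, and each $h_Q\in\{0,1,\dots,n+14\}$. We write $\Pi_j$ for the set of $j$-simple profiles.

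We have $|\Pi_j|=n^{O(\tau)}$, however large the numbers in the input are.

## 3 An Approximation Scheme for UFP on Trees

This section proves Theorem 1. After presenting the algorithm, we bound its running time and then analyze the solution it returns.

The main routine, SWEEP, is a dynamic program. An entry $T[j,Z,f]$ holds a set of demands chosen in stages $0,\dots,j$. The window $Z$ is the finished part of the tree, which no later demand may use. The profile $f$ bounds the load of the chosen demands on the remaining edges. Each stage enlarges the window, selects crossing demands with PACK, and selects local demands with LINE. PACK enumerates the large demands and solves a linear program for the small ones. ROUND makes the fractional solution integral.

**Algorithm 1: SWEEP**

1. Set $T[-1,\emptyset,0]\leftarrow\emptyset$. All other entries are initially undefined.
2. **For** $j=0,\dots,J$, and **for each** defined entry $S=T[j-1,Z,f]$, window $Z'\supseteq Z$, and pair $g,f'\in\Pi_j$:
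   - (a) Let $U$ be the set of crossing demands for $(Z,Z')$, and set $X\leftarrow\text{PACK}(j,g,U)$.
   - (b) Skip this choice unless $f+\mathrm{prof}(X)\le c+\frac12$ on $Z'\setminus Z$ and $f+\mathrm{prof}(X)\le f'$ on $E\setminus Z'$.
   - (c) On each gap, run LINE on the demands within that gap, with capacities $\lfloor c+\frac12-f-\mathrm{prof}(X)\rfloor$. Let $Y$ be the union of the outputs.
   - (d) Store $S\cup X\cup Y$ in $T[j,Z',f']$ if that entry is undefined or has smaller profit.
3. **Return** the most profitable entry of the form $T[J,E,f]$.

**Algorithm 2: PACK$(j,g,U)$**

1. For $a\ge0$ let $\lambda_a=\delta u_j(1-\delta)^a$ and $U_a=\{i\in U:\lambda_{a+1}<\rho_i\le\lambda_a\}$. These classes partition the set $U'$ of $j$-small demands in $U$.
2. **For each** set $L\subseteq U\setminus U'$ with $|L|\le\tau$ and $\mathrm{prof}(L)\le g$:
   - (a) Find $x\in[0,1]^{U'}$ maximizing $\sum_i w_ix_i$ subject to $\sum_{i\in U'(e)}\rho_ix_i\le g_e-\mathrm{prof}(L)_e$ for all $e$.
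   - (b) Record the union of $L$ and the sets $\text{ROUND}(U_a,(1-\delta)x|_{U_a})$ over all nonempty classes $U_a$.
3. **Return** a recorded set of maximum profit.

**Algorithm 3: ROUND$(U,x)$**

1. Set $S\leftarrow\emptyset$, $R\leftarrow U$, $F\leftarrow E$, and $b_e\leftarrow\lceil x(U(e))\rceil$ for all $e$.
2. **While** $R\ne\emptyset$:
   - (a) Remove from $F$ every edge $e$ with $|R(e)|\le3$.
   - (b) Find a vertex $y$ of $\{y\in[0,1]^R: y(R(e))\le b_e-|S(e)|\text{ for all } e\in F\}$ maximizing $\sum_i w_iy_i$.
   - (c) Add to $S$ all $i$ with $y_i=1$. Remove from $R$ all $i$ with $y_i\in\{0,1\}$.
3. **Return** $S$.

ROUND is the iterated relaxation method of Könemann, Parekh and Pritchard [KPP14]. For completeness we prove a version of their guarantee with a weaker constant.

**Lemma 4.** *For $U\subseteq D$ and $x\in[0,1]^U$, ROUND runs in polynomial time and returns $S\subseteq U$ with $w(S)\ge\sum_{i\in U}w_ix_i$ and $|S(e)|\le x(U(e))+4$ for every edge $e$.*

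*Proof.* The vector $x$ is feasible for the first linear program, and the fractional coordinates of each $y$ are feasible for the next one. Thus $w(S)$ plus the optimum of the current program never decreases, which gives the profit bound. While $e\in F$ we have $|S(e)|\le b_e$. After $e$ leaves $F$, at most three more demands through $e$ are selected. This gives the bound on $|S(e)|$.

It remains to show that each $y$ has an integral coordinate, so that there are at most $|U|$ iterations. Suppose that all $p=|R|$ coordinates are fractional. Then $p$ edges of $F$ have tight, linearly independent constraints. Contract all other edges. We obtain a tree with $p+1$ vertices, in which the paths of $R$ have at most $2p$ ends in total.

At least four paths end at each leaf, by step 2(a). At a vertex of degree two, subtract the equations of the two incident edges. The resulting equation has an integer right side, and it has coefficients $\pm1$ on exactly the paths that end at this vertex. By linear independence there is at least one such path. As $y$ is fractional, there are at least two.

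Let $n_1,n_2,n_3$ count the vertices of degree one, two, and at least three. Since $n_3\le n_1$,
$$2p\ge4n_1+2n_2\ge2(n_1+n_2+n_3)=2p+2,$$
a contradiction. □

**Theorem 5.** *SWEEP runs in time $n^{O(k/\varepsilon^2)}\cdot|I|^{O_\varepsilon(1)}$.*

*Proof.* There are $J+1=O(|I|)$ stages, each with $n^{O(\tau)}$ choices of $(Z,f,Z',g,f')$. For each choice, PACK tries $n^{O(\tau)}$ sets $L$, and spends time polynomial in $|I|$ and $q$ on each. Each choice also leads to at most $2r$ calls to LINE, on instances no larger than $I$. Finally, $\tau=O(k/\varepsilon^2)$. □

We turn to correctness, beginning with the guarantee of PACK and the feasibility of the output.

**Lemma 6.** *For $g\ge0$, PACK$(j,g,U)$ returns $X\subseteq U$ with $\mathrm{prof}(X)\le g+4u_j$. Moreover, $w(X)\ge(1-\delta)w(B)$ for every $B\subseteq U$ that has $\mathrm{prof}(B)\le g$ and at most $\tau$ $j$-large members.*

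*Proof.* Some set is recorded, since $L=\emptyset$ is allowed. For $i\in U_a$ we have $(1-\delta)\lambda_a<\rho_i\le\lambda_a$, and $\sum_{a\ge0}\lambda_a=u_j$. By Lemma 4, the load of the small demands of a recorded set on an edge $e$ is at most
$$\sum_a\lambda_a\big((1-\delta)x(U_a(e))+4\big)\le\sum_{i\in U'(e)}\rho_ix_i+4u_j\le g_e-\mathrm{prof}(L)_e+4u_j.$$
When $L$ is the set of $j$-large members of $B$, the indicator vector of $B\setminus L$ is feasible for the linear program. By Lemma 4, the set recorded for this $L$ has profit at least $w(L)+(1-\delta)w(B\setminus L)$. □

**Lemma 7.** *If $S=T[j,Z,f]$, then every demand of $S$ meets $Z$, $\mathrm{prof}(S)\le c$ on $Z$, and $\mathrm{prof}(S)\le f$ on $E\setminus Z$. The sets $S,X,Y$ in step 2(d) of SWEEP are pairwise disjoint.*

*Proof.* We use induction on $j$, the case $j=-1$ being trivial. Consider step 2(d). The demands of $X$ and $Y$ meet $Z'$ and avoid $Z$. So they do not belong to $S$, and they add no load on $Z$. Those of $X$ are crossing and those of $Y$ are local, so $X\cap Y=\emptyset$.

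On $Z'\setminus Z$, the load of $S\cup X\cup Y$ is at most $f+\mathrm{prof}(X)+\mathrm{prof}(Y)\le c+\frac12$. Loads and capacities are integers, so the load is at most $c$. On $E\setminus Z'$ the set $Y$ has no load, and step 2(b) gives the bound $f'$. □

To bound the profit, we compare the output with a near-optimal solution that leaves enough slack. The next lemma is an analogue for trees of the slack lemma of [GMWZ17]. The first part of its proof is a one-round form of quasi-uniform sampling [Var10, CGKS12].

**Lemma 8.** *There is a feasible set $S^*$ with $w(S^*)\ge(1-3\delta)\mathrm{OPT}$ whose slack $\sigma=c-\mathrm{prof}(S^*)$ has the following property. For every edge $e$ and integer $j\ge0$ with $\sigma_e<2^j$:*

1. *fewer than $q^2$ demands of $S^*(e)$ have requirement at least $2^j$;*
2. *the other demands of $S^*(e)$ have total requirement at most $10q\,2^j$.*

*Proof.* Let $\mathcal O$ be an optimal solution. We remove two sets $R_1$ and $R_2$ from it, one for each property.

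Order the demands by decreasing requirement, breaking ties by index. For each edge with $|\mathcal O(e)|\ge q^2$, let $H_e$ consist of the first $q^2$ members of $\mathcal O(e)$. Let $\mathcal H$ be the family of distinct sets $H_e$. Consider any subfamily, and let $U$ be its union. Each of its sets $H_e$ satisfies $H_e\subseteq U(e)\subseteq\mathcal O(e)$, so it consists of the first $q^2$ members of $U(e)$. By (1), the subfamily has at most $4|U|$ sets. Hall's theorem therefore assigns to each $H\in\mathcal H$ an *owner* in $H$, so that no demand owns more than four sets.

Sample each demand of $\mathcal O$ independently with probability $\delta$. Then add the owner of each set in $\mathcal H$ that the sample misses. Since $q\ge4$, a given demand is taken with probability at most
$$\delta+4(1-\delta)^{q^2}\le\delta+4\exp(-q)\le2\delta.$$
Hence some $R_1\subseteq\mathcal O$ intersects every set of $\mathcal H$ and has $w(R_1)\le2\delta\,\mathrm{OPT}$.

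Next, for $a\ge0$ let $\mathcal O_a=\{i\in\mathcal O:2^a\le\rho_i<2^{a+1}\}$. Apply Lemma 4 to each $\mathcal O_a$ with all $x_i=1-\delta$, and let $R_2$ consist of the demands that are *not* selected. Then $w(R_2)\le\delta\,\mathrm{OPT}$. For all $a$ and $e$, the set $R_2$ contains at least $\delta|\mathcal O_a(e)|-4$ members of $\mathcal O_a(e)$.

Put $S^*=\mathcal O\setminus(R_1\cup R_2)$. It has the required profit, and $\sigma\ge\mathrm{prof}(R_1\cup R_2)$. Suppose that $\sigma_e<2^j$. If $q^2$ members of $\mathcal O(e)$ had requirement at least $2^j$, then so would every member of $H_e$. One of these lies in $R_1$, which would give $\sigma_e\ge2^j$. This proves property 1.

Let $M$ be the total requirement of $\bigcup_{a<j}\mathcal O_a(e)$. Then
$$2^j>\sigma_e\ge\sum_{a<j}2^a\big(\delta|\mathcal O_a(e)|-4\big)\ge\frac{\delta M}{2}-4\cdot2^j.$$
So $M\le10q\,2^j$, which proves property 2. □

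Fix $S^*$ and $\sigma$ as in Lemma 8. For $0\le j\le J$, let $Z_j$ be the smallest window containing all edges with $\sigma_e<2^j$, and let $Z_{-1}=\emptyset$. These windows are nested, and $Z_J=E$. Every edge of $\partial Z_j$ has $\sigma_e<2^j$, by minimality. Also, for $0\le j\le J$,

$$\sigma_e+\tfrac12\ge2^{j-1}=16u_j\qquad\text{for all } e\notin Z_{j-1}. \tag{2}$$

For $j\ge1$ this follows from the definition of $Z_{j-1}$, and for $j=0$ from $\sigma_e\ge0$.

**Lemma 9.** *Let $0\le j\le J$, and let $A\subseteq S^*$ be a set of demands each of which uses an edge of $\partial Z_j$. Then $A$ has at most $\tau$ $j$-large members. For each $\beta\in\{0,14\}$ there is a profile $\pi\in\Pi_j$ with*
$$\mathrm{prof}(A)+\beta u_j\le\pi\le\mathrm{prof}(A)+(\beta+2)u_j.$$

*Proof.* Let $L$ be the set of $j$-large members of $A$. By Lemma 8, each edge of $\partial Z_j$ is used by at most $q^2+10q2^j/(\delta u_j)=321q^2$ of them. Thus $|L|\le2r\cdot321q^2=\tau$. The same lemma gives
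$$\rho(A\setminus L)\le2r\cdot10q\,2^j=640\,rq\,u_j.$$

Let $\varphi=\mathrm{prof}(A\setminus L)$. If $e,e'$ are consecutive edges of a segment, then $|\varphi_e-\varphi_{e'}|$ is at most the total requirement of the members of $A\setminus L$ that end at their common vertex. Each demand has two ends. So the sum of these differences, over all consecutive pairs in all segments, is at most $1280\,rq\,u_j$.

Scan each segment from one end, cutting it greedily into maximal runs of edges on which $\max\varphi-\min\varphi\le u_j$. If a run is not the last in its segment, then the differences along it, together with the difference to the next edge, sum to more than $u_j$. Distinct runs use disjoint sets of consecutive pairs in this count. Hence there are at most $r+1280rq\le\tau$ runs.

For each run $Q$ let $h_Q=\beta+\lceil\max_{e\in Q}\varphi_e/u_j\rceil$. Since $\varphi\le n\delta u_j$, we have $h_Q\le n+14$. For $e\in Q$, the value $u_jh_Q$ lies between $\varphi_e+\beta u_j$ and $\varphi_e+(\beta+2)u_j$. The runs partition $E$, so $\pi=\mathrm{prof}(L)+u_j\sum_Qh_Q\mathbf 1_Q$ is as required. □

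**Theorem 10.** *SWEEP returns a feasible set of profit at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $B_j$ and $C_j$ be the sets of demands of $S^*$ that are, respectively, crossing and local for $(Z_{j-1},Z_j)$. As $j$ ranges over $0,\dots,J$, these sets partition $S^*$. Let $A_j$ be the set of demands of $S^*$ that meet both $Z_j$ and $E\setminus Z_j$.

Every demand of $A_j$ or $B_j$ uses an edge of $\partial Z_j$. Lemma 9 therefore gives $f_j,g_j\in\Pi_j$ with
$$\mathrm{prof}(A_j)+14u_j\le f_j\le\mathrm{prof}(A_j)+16u_j,$$
$$\mathrm{prof}(B_j)\le g_j\le\mathrm{prof}(B_j)+2u_j.$$
Put $A_{-1}=\emptyset$ and $f_{-1}=0$. We prove by induction that $T[j,Z_j,f_j]$ is defined and has profit at least
$$(1-\delta)\sum_{\ell=0}^{j}w(B_\ell\cup C_\ell).$$
This holds for $j=-1$. In stage $j\ge0$, consider the choice
$$(Z,f,Z',g,f')=(Z_{j-1},f_{j-1},Z_j,g_j,f_j).$$
By Lemmas 6 and 9, the set $X$ returned by PACK has $w(X)\ge(1-\delta)w(B_j)$ and $\mathrm{prof}(X)\le\mathrm{prof}(B_j)+6u_j$. Since $16u_{j-1}=8u_j$,

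$$f_{j-1}+\mathrm{prof}(X)\le\mathrm{prof}(A_{j-1})+\mathrm{prof}(B_j)+14u_j. \tag{3}$$

For $e\notin Z_j$, the sets $A_{j-1}(e)$ and $B_j(e)$ are disjoint subsets of $A_j(e)$. So on $E\setminus Z_j$ the right side of (3) is at most $\mathrm{prof}(A_j)+14u_j\le f_j$.

The sets $A_{j-1},B_j,C_j$ are disjoint subsets of $S^*$. So on $Z_j\setminus Z_{j-1}$, inequalities (3) and (2) give
$$f_{j-1}+\mathrm{prof}(X)+\mathrm{prof}(C_j)\le c-\sigma+14u_j\le c+\tfrac12.$$

Thus both tests in step 2(b) succeed. Since $\mathrm{prof}(C_j)$ is integral, $C_j$ also respects the capacities given to LINE in step 2(c). Hence $w(Y)\ge(1-\delta)w(C_j)$. By Lemma 7 the profits of $S$, $X$ and $Y$ add, which completes the induction.

The entry $T[J,E,f_J]$ therefore has profit at least
$$(1-\delta)w(S^*)\ge(1-4\delta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$
Every entry with window $E$ is feasible, by Lemma 7. □

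Theorems 5 and 10 together prove Theorem 1.

## 4 Hardness of UFP on Trees with Few Leaves

In this section we prove Theorem 2 and Corollary 3. ETH [IP01] implies that 3-SAT on $m$ variables cannot be solved in time $2^{o(m)}$. A *2-CSP* has variables over an alphabet of size $N\ge2$ and a collection of constraints. Each constraint lists the allowed pairs of letters for two distinct variables. We use the following consequence of [GLR+25, Theorem 1.2].

**Theorem 11 (Guruswami, Lin, Ren, Sun and Wu).** *Assume ETH. There is a constant $\eta>0$ such that the following holds for every computable $\Phi$ and every $\gamma\in(0,1)$. No algorithm, given a satisfiable 2-CSP with $\kappa$ variables and $O(\kappa)$ constraints, finds an assignment violating at most an $\eta$ fraction of the constraints in time $\Phi(\kappa)N^{O(\kappa^{1-\gamma})}$.*

**Lemma 12.** *There are a constant $C$ and a polynomial-time map from a 2-CSP with $\mu$ constraints to an integer $W\le C\mu$ and a UFP instance on a spider with $4\mu$ leaves and $n=\mu N^{O(1)}$ demands. The instance obeys the restrictions in Theorem 2 and has $\mathrm{OPT}\le W$. Moreover:*

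1. *If the CSP is satisfiable, then $\mathrm{OPT}=W$.*
2. *From a feasible set of size at least $W-b$, one can compute in polynomial time an assignment that violates at most $Cb$ constraints.*

*These properties persist if further copies of existing demands are added.*

*Proof.* **Bounding the degree.** We first apply the usual expander replacement [PY91, Din07]. Give each occurrence of a variable its own copy. Join the copies of a variable by equality constraints along a bounded-degree multigraph in which every set $S$ of at most half the copies has at least $|S|$ outgoing edges. Satisfiability is preserved.

Given an assignment to the copies, assign each original variable its most frequent letter. The number of copies that disagree with this letter is at most twice the number of violated equalities. So this decoding at most doubles the number of violated constraints.

We may thus work with a set $\mathcal X$ of $2\mu$ variables and a set $\mathcal F$ of $O(\mu)$ constraints. Each variable $x$ occurs in $d_x$ constraints, where $1\le d_x\le\Delta$ for an absolute constant $\Delta$.

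**The instance.** Greedily choose a coloring $\chi:\mathcal F\to\{0,\dots,2\Delta-2\}$ in which constraints sharing a variable have different colors. Number the allowed pairs of each constraint with distinct integers from $\{1,\dots,N^2\}$. Put
$$R=\Delta N^2+1,\qquad\Lambda=R^{2\Delta-1},\qquad K=(2\Delta+4)\Lambda,\qquad t_x=d_x+1.$$

The spider has center $o$. For each variable $x$ it has a *leg* with vertices $o=x_0,x_1,\dots,x_\Lambda$, and a pendant edge $ox'$. The first edge of the leg has capacity $t_xK+\Lambda$, the last has capacity $t_xK-\Lambda$, and the others have capacity $t_x(K+\Lambda)$. The pendant edge has capacity $K+\Lambda$.

Every demand has unit profit and a *value* $v\in\{1,\dots,\Lambda-1\}$. There are three kinds.

- *Constraint demands.* For each constraint $a$ on variables $x,y$ and each allowed pair, numbered $z$, let $v=zR^{\chi(a)}$. Add a demand from $x_{\Lambda-v}$ to $y_{\Lambda-v}$ with requirement $K+v$.
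- *Check demands.* For each variable $x$, consider each tuple $(z_a)_{a\ni x}$ of allowed pairs that all give $x$ the same letter, and let $v=\Lambda-\sum_{a\ni x}z_aR^{\chi(a)}$. Add a demand from $x'$ to $x_{\Lambda-v}$ with requirement $K+v$.
- *Fillers.* For each variable $x$ and each $v\in\{1,\dots,\Lambda-1\}$, add $t_x$ demands from $x_{\Lambda-v}$ to $x_\Lambda$ with requirement $K-v$.

There are $\mu N^{O(1)}$ demands, including at least $\Lambda$ fillers on each leg. So the number of edges and all capacities and requirements are $O(n)$. Every requirement lies strictly between $K-\Lambda$ and $K+\Lambda$, and every capacity is at least $K+\Lambda$. Thus the no-bottleneck assumption holds.

By the choice of $K$, we have $(t+1)(K-\Lambda)>t(K+\Lambda)$ for all $t\le\Delta+1$. Hence a feasible set has at most $t_x$ demands on each edge of leg $x$, and at most one on each pendant edge.

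Call the constraint and check demands that use leg $x$ its *entering* demands. They all use its first edge and avoid its last edge. Its fillers do the opposite. Set
$$W=\sum_{x\in\mathcal X}\frac{3t_x+1}{2}=3|\mathcal F|+2|\mathcal X|.$$

**Property 1.** Given a satisfying assignment, select the corresponding demand for each constraint and the corresponding check demand for each variable. Each leg $x$ then has $t_x$ entering demands, and their values sum to $\Lambda$. For each of them, select a filler of the same value on that leg. Every edge of the leg now carries exactly $t_x$ demands. The first edge has load $t_xK+\Lambda$, and the last has load $t_xK-\Lambda$. The set is therefore feasible, and its size is $|\mathcal F|+|\mathcal X|+\sum_xt_x=W$.

**Property 2.** Let $S$ be feasible. Suppose that it has $p_x$ constraint demands, $h_x$ check demands and $\ell_x$ fillers on leg $x$. Each constraint demand uses two legs, so
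$$|S|=\sum_x\Big(\ell_x+\frac{p_x+h_x}{2}+\frac{h_x}{2}\Big).$$
We have $\ell_x\le t_x$, $p_x+h_x\le t_x$ and $h_x\le1$, which gives $|S|\le W$. Call $x$ *tight* if all three inequalities are equalities. If $|S|\ge W-b$, then at most $2b$ variables are not tight.

Fix a tight $x$. Let $V_{\rm in}$ and $V_{\rm fill}$ be the total values of the selected entering demands and fillers on its leg. The capacity of the first edge gives $V_{\rm in}\le\Lambda$, and that of the last edge gives $V_{\rm fill}\ge\Lambda$. An entering demand of value $v$ uses $\Lambda-v$ edges of the leg, and a filler of value $v$ uses $v$ edges. Each edge is used at most $t_x$ times, so
$$(t_x\Lambda-V_{\rm in})+V_{\rm fill}\le t_x\Lambda.$$
It follows that $\Lambda\le V_{\rm fill}\le V_{\rm in}\le\Lambda$.

Let $(z_a)_{a\ni x}$ be the tuple of the selected check demand. Since $V_{\rm in}=\Lambda$, the values of the $d_x$ selected constraint demands on the leg sum to $\sum_{a\ni x}z_aR^{\chi(a)}$. Adding these values in base $R$ produces no carries, because $d_xN^2<R$. The constraints at $x$ have distinct colors, and each $z_a$ is nonzero. So $S$ contains at least one demand for each constraint $a\ni x$. As $p_x=d_x$, it contains exactly one, and that demand has number $z_a$.

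Assign to each tight variable the letter given by its tuple, and assign the other variables arbitrarily. If both variables of a constraint are tight, their letters form the allowed pair of its unique selected demand. Thus at most $2\Delta b$ constraints of $\mathcal F$ are violated, and at most $4\Delta b$ original constraints are violated after decoding.

The proof of property 2 and of the bound $|S|\le W$ did not limit the number of copies of a demand, so the final assertion holds as well. □

*Proof of Theorem 2.* Let $\varepsilon_0=\eta/C^2$. Apply Lemma 12 to a satisfiable CSP as in Theorem 11. A $(1-\varepsilon_0)$-approximate solution has size at least $W-\varepsilon_0C\mu$, so it yields an assignment that violates at most $\eta\mu$ constraints. Here $k=O(\kappa)$ and $n=O(\kappa)N^{O(1)}$. A running time of $\Phi(k)n^{O(k^{1-\gamma})}$ would therefore contradict Theorem 11. □

The reduction changes the parameter by only a constant factor. It therefore also carries over the sharper ETH bound of Bafna, Karthik and Minzer [BKM25] for sparse 2-CSPs, whose exponent is $\kappa/\log^{O(1)}\kappa$.

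*Proof of Corollary 3.* Both algorithms come from Theorem 1.

Suppose that $k(n)$ is unbounded and that a PTAS exists. Given an instance from Lemma 12, compute $n_0$ with $k(n_0)\ge4\mu$, and duplicate demands until there are at least $n_0$. The PTAS now applies. With accuracy $\varepsilon_0$ it takes time $\Phi(\mu)N^{O(1)}$ for a computable $\Phi$, which contradicts Theorem 11 as above.

For the last claim we strengthen the padding argument of [ACH09]. The PCP theorem (see [Din07]) maps a 3-CNF formula on $m$ variables, in polynomial time, to a 2-CSP over a constant alphabet. The CSP is satisfiable if the formula is. Otherwise every assignment violates at least a fixed positive fraction of its constraints. By Lemma 12 we obtain a UFP instance of size $m^{O(1)}$ for which a $(1-\varepsilon_1)$-approximation decides satisfiability, where $\varepsilon_1>0$ is a constant.

Suppose that $k(n)=(\log n)^{\omega(1)}$ and that this accuracy can be reached in time $2^{O(\log^a|I|)}$ for a constant $a\ge1$. For large $m$, duplicate demands until $n=2^{\lceil m^{1/(2a)}\rceil}$. Then $k(n)=m^{\omega(1)}$ exceeds the number of leaves. So the formula is decided in time $2^{O(\sqrt m)}$, contradicting ETH. □
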